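\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[colorlinks=true]{hyperref}

\title{\bfseries\Large Optimal Coresets with Few Distinct Weights \\ via Trimming and Promotion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
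\newcommand{\SHI}{\mathrm{SHI}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\maketitle

\begin{abstract}
\noindent A coreset with one common weight may have to keep a constant fraction of the $n$ data points, whereas a coreset with arbitrary weights often has a size $K$ that does not depend on $n$. We determine what happens in between. Suppose a nonnegative loss admits weighted $(1\pm\eps)$-coresets of size $K=D\eps^{-q}$ for all $\eps$. We prove that, for fixed $r$ and $n\ge K(\eps^{-1}\log(e/\eps))^r$, it admits coresets with only $r$ \emph{distinct weights} and size $O(K^{1-1/r}n^{1/r})$. In particular, two weights give size $O(\sqrt{nK})$. There is no logarithmic overhead, and nothing is assumed about convexity, dimension or sensitivities. The bound is optimal up to constants for every loss that is closed under scaling and whose rate $K$ is tight, provided weighted coresets need more than $r$ points. For kernel ridge regression we also give a bound in terms of the Sensitivity Heterogeneity Index, with the sharp exponent $1+1/(2^r-1)$. For losses spanning a finite-dimensional space we obtain a logarithmic dependence on $1/\eps$.
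\end{abstract}

\section{Introduction}

A coreset replaces the objective of empirical risk minimization (ERM) by a short weighted sum that is accurate for every hypothesis. The smallest known constructions may give every retained point a weight of its own \cite{BSS,FL,RR}. Alpay and Alpay \cite{AA} work at the other extreme: their algorithm ADUWT deletes points of low sensitivity and gives all survivors one weight. Such a coreset can be passed to a solver for unweighted data, but it may be very large. If a single point carries the whole loss of some hypothesis, the common weight must be close to $1$, and then a group of identical points that carries another hypothesis must be kept almost entirely.

We ask \emph{how the size of a coreset depends on the number of distinct weights it may use}. Equivalently, how small can a summary be if it must consist of $r$ unweighted subsets, each with one multiplier? The answer has the same form for all losses with a polynomial coreset rate. If $K$ points suffice with free weights, then $r$ weights cost a factor $(n/K)^{1/r}$.

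When coresets come from independent sampling, a bound of this shape follows by rounding the sampling probabilities up to $r$ levels, with $K$ replaced by the sample size. But optimal coresets often do not come from sampling, and a loss need not come with useful probabilities. Our construction uses only the existence of weighted coresets.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*), topsep=2pt, itemsep=0pt]
\item \textbf{A bound for all losses.} The weights $1,\rho,\dots,\rho^{r-1}$, fixed before the data are seen, give size $O(K^{1-1/r}n^{1/r}+K\eps^{-1}\log(e/\eps))$ (Thm.~\ref{thm:upper}).
\item \textbf{Optimality, loss by loss.} The first term is necessary for every scalable loss with a tight rate, even if the weights are chosen from the data (Thm.~\ref{thm:lower}).
\item \textbf{The role of heterogeneity.} For kernel ridge regression, a bounded Sensitivity Heterogeneity Index removes the dependence on $n$, even with one weight. The construction trims the \emph{most} sensitive points, and its exponent is optimal for each $r$ (Thm.~\ref{thm:krr}, Prop.~\ref{prop:tight}).
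\item \textbf{High accuracy.} If the losses span a space of dimension $m$, then $K$ can be replaced by $m\log(en/\eps)$, with no additive term (Thm.~\ref{thm:cara}).
\end{enumerate}
These are existence theorems. The guarantees hold with certainty, but we make no claim about running time.

\section{Preliminaries: ERM, Coresets and Weight Levels}

Fix a loss $\ell:\cF\times\mathcal Z\to\R_{\ge0}$. For data $z_1,\dots,z_n$, with repetitions allowed, write $\ell_i=\ell(\,\cdot\,;z_i)$. For $x\in\R^n$ and $Z\subseteq[n]$ put $L_x=\sum_ix_i\ell_i$ and $L_Z=\sum_{i\in Z}\ell_i$, and let $L=L_{[n]}$. Inequalities between functions hold at every $f\in\cF$. For $x\in\R^Z$, let $\norm{x}_Z$ be the least $a\ge0$ with $|L_x|\le aL_Z$. This is a seminorm, and $\norm{x}_Z\le\norm{x}_\infty$.

\begin{definition}[Coreset]
An \emph{$\eps$-coreset} of $w\in\R^n_{\ge0}$ is a vector $c\in\R_{\ge0}^n$ with $\supp c\subseteq\supp w$ and $|L_c-L_w|\le\eps L_w$. Its \emph{size} is $|\supp c|$. It \emph{has $r$ weights} if its nonzero entries take at most $r$ values. Unweighted data correspond to $w=\one$.
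\end{definition}

\begin{definition}[Optimal sizes]
Let $k(\eps)$ be the least $k$ such that every finite weighted data set has an $\eps$-coreset of size at most $k$. Let $k_r(n,\eps)$ be the least $k$ such that every unweighted data set of at most $n$ points has an $\eps$-coreset with $r$ weights and size at most $k$.
\end{definition}

\begin{definition}[Rate and scalability]
Let $D\ge1$ and $q>0$. The loss has \emph{rate $(D,q)$} if
\[
k(\eta)\le K_\eta\coloneqq D\eta^{-q}\qquad\text{for all }\eta>0.
\]
For $\eta\ge1$ this is automatic, since $k(\eta)=0$. The loss is \emph{scalable} if for all $z\in\mathcal Z$ and $a>0$ there is $z'\in\mathcal Z$ with $\ell(\,\cdot\,;z')=a\,\ell(\,\cdot\,;z)$.
\end{definition}

For example, $\ell_p$ regression in $\R^d$ is scalable. For fixed $p\in[1,2]$ it has rate $(O(d),2)$; see \cite{BSS,RR} and the summary in \cite[Sec.~1]{DK}.

\section{Trimming with Promotion}\label{sec:main}

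In this section the loss has rate $(D,q)$, and $C$ denotes a large constant that depends only on $q$ and may change between occurrences. Put $\Lambda_\eta=\eta^{-1}\log(e/\eta)$.

The basic move finds a large set $Q$ and a set $P$, smaller by a factor $\rho$, with $\rho L_P\approx L_Q$. It trims $Q$ and promotes $P$ to weight $\rho$. The difficulty is to leave no point at an intermediate weight. We first write $\rho L_P$ approximately as a combination of the $\ell_i$ with coefficients in $[0,1]$, and then round all of these coefficients.

\begin{algorithm}[h]
\caption{Trim-and-Promote}\label{alg:tp}
\begin{algorithmic}[1]
\Require Unweighted data indexed by $[n]$, tolerance $\eps\in(0,1)$, ratio $\rho\ge\Lambda_\eps$.
\Ensure A coreset with weights in $\{1,\rho\}$.
\State $Z\gets[n]$, $H\gets\emptyset$, $N_*\gets2C_*\rho K_\eps$, with $C_*$ from Prop.~\ref{prop:exchange}.
\While{$|Z|\ge N_*$}
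\State $\eta\gets\eps\,(N_*/|Z|)^{1/(q+2)}$.
\State Take $P,Q\subseteq Z$ from Prop.~\ref{prop:exchange} with parameters $\eta,\rho$.
\State $H\gets H\cup P$ and $Z\gets Z\setminus(P\cup Q)$.
\EndWhile
\State \Return $\one_Z+\rho\one_H$.
\end{algorithmic}
\end{algorithm}

\subsection{Short descriptions of a weighted loss}

\begin{lemma}[Bounded total weight]\label{lem:mass}
For $\eta\in(0,1]$, every $x\ge0$ has a $3\eta$-coreset $c$ of size at most $K_\eta$ with $\norm{c}_1\le2\norm{x}_1$.
\end{lemma}

\begin{proof}
Start with $x_0=x$ and $a_0=1$. While $a_s>1/2$, take an $\eta$-coreset $c_s$ of $x_s$ of size at most $K_\eta$. Let $\theta_s$ be maximal subject to $\theta_sc_s\le x_s$ and $(1-\theta_s)a_s\ge1/2$, and put $x_{s+1}=x_s-\theta_sc_s$ and $a_{s+1}=(1-\theta_s)a_s$. Each step shrinks the support or ends the process, so the process is finite.

The error $E_s=|L_{x_s}-a_sL_x|$ satisfies
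\[
E_{s+1}\le(1-\theta_s)E_s+\theta_s\eta(a_sL_x+E_s)\le E_s+\eta(a_s-a_{s+1})L_x .
\]
Hence $E_s\le\eta(1-a_s)L_x\le\eta a_sL_x$, and $|L_{c_s}-a_sL_x|\le\eta L_{x_s}+E_s\le3\eta a_sL_x$. So each $c_s/a_s$ is a $3\eta$-coreset of $x$. Since $\sum_s\theta_sa_s=1/2$ and $\sum_s\theta_sa_s(c_s/a_s)\le x$, one of them has total weight at most $2\norm{x}_1$.
\end{proof}

\begin{lemma}[Descriptions]\label{lem:desc}
Let $\eta\in(0,1]$, $K=K_\eta$ and $M\ge K$. One can assign to each index set $T$ with $|T|\le K$ a set $\cN(T)\subseteq\R^T$ of at most $(CM/K)^K$ vectors so that the following holds. Whenever $|Z|\le M$ and $x\in[0,1]^Z$, there are $T\subseteq Z$ with $|T|\le K$ and $g\in\cN(T)$ such that $\norm{x-g}_Z\le7\eta$.

In particular, if $|Z|=M$, then $[0,1]^Z$ is covered by at most $(CM/K)^{2K}$ balls of radius $7\eta$ for $\norm{\cdot}_Z$.
\end{lemma}

\begin{proof}
Let $J$ be the least integer with $2^J\eta>1$. Put $x_0=x$ and $T_{-1}=Z$. For $0\le j<J$, apply Lemma~\ref{lem:mass} to $x_j$ with parameter $2^j\eta$. This gives $c_j$ with support $T_j\subseteq T_{j-1}$, where $|T_j|\le2^{-jq}K$ and $\norm{c_j}_1\le2|T_{j-1}|$. Split $4c_j=g_j+x_{j+1}$ into its integer and fractional parts. For $g=\sum_{j<J}4^{-j-1}g_j$ we have $x-g=\sum_{j<J}4^{-j}(x_j-c_j)+4^{-J}x_J$, so
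\[
\norm{x-g}_Z\le\sum_{j<J}4^{-j}\cdot3\cdot2^j\eta+4^{-J}\le7\eta .
\]

Take $T=T_0$, and let $\cN(T)$ consist of all vectors $g$ that arise in this way. The nonnegative integer vector $g_0$ on $T$ has sum at most $8M$, so it has at most $\binom{\lfloor8M\rfloor+|T|}{|T|}\le(9eM/K)^K$ possible values. For $j\ge1$, given $T_{j-1}$, there are at most $2^{|T_{j-1}|}$ choices of $T_j$ and $2^{9|T_{j-1}|}$ choices of $g_j$. Since $\sum_{j\ge0}2^{-jq}K\le CK$, the bound on $|\cN(T)|$ follows. For the last assertion, there are at most $(eM/K)^K$ choices of $T$.
\end{proof}

\subsection{A spread family of subsets with the same loss}

Let $\mu_p$ be the law of a subset of $G$ that contains each point independently with probability $p$. Such a subset may carry far more than a $p$-fraction of the loss at some hypothesis. A few deletions correct this.

\begin{lemma}[Thinning]\label{lem:thin}
Let $p=2^{-m}$ with $m\ge1$ an integer, and let $t=p|G|$. There are random sets $Z\subseteq P\subseteq G$ such that $P\sim\mu_p$, every outcome satisfies $L_Z\le CpL_G$, and $\E|P\setminus Z|\le Ct^{3/4}D^{1/4}$.
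\end{lemma}

\begin{proof}
\emph{One halving.} Let $|W|=M\ge1$ and $\eta\in(0,1]$. There is a family $\mathcal A\subseteq2^W$ of density at least $e^{-h}$, where $h=C\sqrt{K_\eta M}$, such that $|L_Y-L_{Y'}|\le14\eta L_W$ for all $Y,Y'\in\mathcal A$. If $M\ge K_\eta$ this follows from the covering in Lemma~\ref{lem:desc}. Otherwise a family with one member suffices.

Let $X$ be a uniform subset of $W$ and let $\delta(X)$ be its Hamming distance to $\mathcal A$. The bounded differences inequality gives
\[
e^{-h}\le\Pr[\delta=0]\le\exp(-2(\E\delta)^2/M),
\]
so $\E\delta\le\sqrt{Mh/2}$. Choose $Y,Y'\in\mathcal A$ nearest to $X$ and to $W\setminus X$ respectively, and put $W'=(X\cap Y)\setminus Y'$. The functions $L_{Y\setminus Y'}$ and $L_{Y'\setminus Y}$ have sum at most $L_W$ and differ by at most $14\eta L_W$. Therefore
\begin{equation}\label{eq:half}
L_{W'}\le\tfrac12(1+14\eta)L_W,\qquad \E|X\setminus W'|\le2\E\delta\le CM^{3/4}K_\eta^{1/4}.
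\end{equation}

\emph{Iteration.} Give each point of $G$ its own $m$ fair coins, and let $P$ be the set of points with all heads. Put $W_0=G$. For $1\le j\le m$, let $X_j$ be the set of points of $W_{j-1}$ whose $j$th coin is heads. Obtain $W_j\subseteq X_j$ by one halving with $\eta_j=2^{-(m-j)/(2q)}$, and let $Z=W_m$. Since $\sum_j\eta_j\le C$, \eqref{eq:half} gives $L_Z\le CpL_G$.

Every point of $P\setminus Z$ lies in some $X_j\setminus W_j$. Given the first $j$ rounds of coins, each point of this set belongs to $P$ with probability $2^{j-m}$. Also $\E|W_{j-1}|\le2^{m-j+1}t$. With $i=m-j$, \eqref{eq:half} and Jensen's inequality give
\[
\E|P\setminus Z|\le C\sum_{i\ge0}2^{-i}(2^{i+1}t)^{3/4}(2^{i/2}D)^{1/4}\le Ct^{3/4}D^{1/4}.\qedhere
\]
\end{proof}

The next proof uses the maximal-core argument from work on sunflowers \cite{ALWZ}.

\begin{lemma}[Spread family]\label{lem:spread}
Let $p,t$ be as above, $\eta\in(0,1]$ and $t\ge CK_\eta$. There is a random subset of $G$ that contains each point with probability at most $2p$, always has size at least $t/4$, and is such that any two outcomes $P',P''$ satisfy $|L_{P'}-L_{P''}|\le C\eta pL_G$.
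\end{lemma}

\begin{proof}
Put $\gamma=1/100$ and take the sets $\cN(\cdot)$ of Lemma~\ref{lem:desc} with $M=2t$. As $t/K_\eta$ is large, $K_\eta\le\gamma t/2$ and $|\cN(\cdot)|\le2^{\gamma t}$. Since $K_\eta\ge D\ge1$, the inequalities of Chebyshev and Markov show that, with probability at least $1/2$, the pair in Lemma~\ref{lem:thin} satisfies
\[
t/2\le|P|\le2t\qquad\text{and}\qquad|P\setminus Z|\le\gamma t/2 .
\]
Let $\mathcal G$ be the family of sets $P$ occurring in such an outcome, and fix one corresponding $Z$ for each. Then $\mu_p(\mathcal G)\ge1/2$.

For $P\in\mathcal G$, Lemma~\ref{lem:desc} applied to $\one_Z$ gives $T_0\subseteq Z$ and $g\in\cN(T_0)$. Let $T=T_0\cup(P\setminus Z)$ and give $P$ the label $(T,T_0,g)$. Then $T\subseteq P$, $|T|\le\gamma t$, and at most $4^{\gamma t}$ labels share the same $T$. Moreover
\begin{equation}\label{eq:label}
|L_P-L_{T\setminus T_0}-L_g|\le7\eta L_Z\le C\eta pL_G .
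\end{equation}

For a label $\lambda$ and a set $S\subseteq G$, define
\[
\Phi(\lambda,S)=(2p)^{-|S|}\,\mu_p\{P\in\mathcal G:\ P\text{ has label }\lambda,\ S\subseteq P\}.
\]
Fix a maximizing pair $(\lambda,S)$, with value $\Phi^*$. The sets with a given label $(T,T_0,g)$ all contain $T$, so they have measure at most $\Phi^*(2p)^{|T|}$. Summing over labels,
\[
\frac12\le\Phi^*4^{\gamma t}\sum_{j\le\gamma t}\frac{(2t)^j}{j!}\le\Phi^*(8e/\gamma)^{\gamma t}.
\]
Thus $\Phi^*\ge2^{-t/4}$ for $t\ge8$. Trivially $\Phi^*\le2^{-|S|}$, so $|S|\le t/4$.

Draw $P$ from $\mu_p$ conditioned on having label $\lambda$ and containing $S$, and output $P\setminus S$. This set has size at least $t/4$. It contains $i\notin S$ with probability $2p\,\Phi(\lambda,S\cup\{i\})/\Phi^*\le2p$. The assertion about losses follows from \eqref{eq:label}.
\end{proof}

\subsection{Complete rounding on half of the points}

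For a probability measure $\pi$ on $\R^d$, let $\Delta(\pi,v)\in[0,1]$ be the total variation distance between $\pi$ and its translate by $v$. The next lemma is not new. It is a form of the signing principle of Guo, Fang and Lu \cite{GFL}, and we attribute the splitting proof, from memory, to Karingula and Lovett \cite{KL}. We include the proof for completeness.

\begin{lemma}[Signing]\label{lem:sign}
Let $\pi$ have mean $b$ and be concentrated on a closed convex set $\cK\subseteq\R^d$. If $\Delta(\pi,6v_i)\le1/3$ for $1\le i\le N$, then $b+\sum_i\chi_iv_i\in\cK$ for some $\chi\in\{\pm1\}^N$.
\end{lemma}

\begin{proof}
Induct on $N$, for all $d$ at once. The case $N=0$ is clear. Let $\pi^\pm$ be the translates of $\pi$ by $\pm v$, where $v=3v_N$. On $\R^{d+1}$ define the probability measure
\[
\pi'=\tfrac12(\pi^+\vee\pi^-)\otimes\delta_0+\tfrac12(\pi^+\wedge\pi^-)\otimes\delta_1 .
\]
Its mean is $(b,s_0)$ with $s_0=(1-\Delta(\pi,2v))/2\ge1/3$. Sorting pairs of numbers does not increase their $\ell_1$ distance, so $\Delta(\pi',6(v_i,0))\le\Delta(\pi,6v_i)$. Also $\pi'$ is concentrated on the closed convex set
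\[
\cK'=\{(x,s):\ s\ge0,\text{ and both points }x+(a\pm s)v\text{ lie in }\cK\text{ for some }|a|\le1-s\}.
\]
By induction, $(x,s_0)\in\cK'$ for some $x=b+\sum_{i<N}\chi_iv_i$. The corresponding interval $[a-s_0,a+s_0]\subseteq[-1,1]$ has length at least $2/3$, so it contains $1/3$ or $-1/3$. Hence $x+v_N$ or $x-v_N$ lies in $\cK$.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
Let $\eta\in(0,1]$ and $N=|Z|\ge CK_\eta\Lambda_\eta$. There is $G\subseteq Z$ with $|G|\ge N/2$ such that for every $y\in[0,1]^G$, some $Q\subseteq G$ satisfies $|Q|\ge\sum_iy_i$ and $\norm{\one_Q-y}_Z\le324\eta$.
\end{lemma}

\begin{proof}
Write $\norm{\cdot}=\norm{\cdot}_Z$ and $\Omega=[-18,18]^Z$. By Lemma~\ref{lem:desc}, $\Omega$ is covered by at most $e^h$ balls of radius $252\eta$, where $h=2K_\eta\log(CN/K_\eta)$. The hypothesis on $N$ gives $h+1\le\eta N$. Among all translates of a symmetric convex set, the centred one meets $\Omega$ in the largest volume \cite{And}. So $\{\norm{x}\le252\eta\}$ contains at least an $e^{-h}$ fraction of $\Omega$.

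Put $\beta=N/72$. Let $\pi$ have density proportional to $e^{-\beta s}$ on
\[
\cK=\{(x,s):x\in\Omega,\ s\ge\norm{x}\}.
\]
Its $x$-marginal $\varphi$ is proportional to $e^{-\beta\norm{x}}$ on $\Omega$. The relative entropy of $\varphi$ with respect to the uniform law on $\Omega$ is nonnegative, which gives
\[
\beta\,\E_\varphi\norm{x}\le-\log\E_{\rm unif}\,e^{-\beta\norm{x}}\le h+252\beta\eta .
\]
Hence $\pi$ has mean $(0,s_0)$ with $s_0=\E_\varphi\norm{x}+1/\beta\le324\eta$.

Let $\sigma_i=\E_\varphi\bigl|\partial_i\norm{x}\bigr|$. The seminorm is $1$-Lipschitz for $\ell_\infty$, so $\sum_i\sigma_i\le1$. Thus $G=\{i:\sigma_i\le2/N\}$ has at least $N/2$ points. On a line in direction $e_i$, the variation of $\varphi$, including its two jumps at the boundary of $\Omega$, is at most $2\int|\partial_i\varphi|+\frac1{18}\int\varphi$, with the integrals taken inside $\Omega$. The fibres of $\cK$ over different $x$ are nested, so for $i\in G$,
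\[
\Delta(\pi,6(e_i,0))=\Delta(\varphi,6e_i)\le3\bigl(2\beta\sigma_i+\tfrac1{18}\bigr)\le\tfrac13 .
\]
By Lemma~\ref{lem:sign}, every $U\subseteq G$ has a signing $\chi\in\{\pm1\}^U$ with $\norm{\chi}\le s_0$. Negating $\chi$ if necessary, we may assume $\sum_i\chi_i\ge0$.

Now round bit by bit, as in \cite{LSV}. If the entries of $y$ are multiples of $2^{-j}$ with $j\ge1$, let $U$ index the odd multiples and add $2^{-j}\chi$. The entries stay in $[0,1]$ and become multiples of $2^{1-j}$, and their sum does not decrease. Repeating this gives $\one_Q$, with total error at most $s_0$. A general $y$ is a limit of dyadic vectors, and there are only finitely many sets $Q$.
\end{proof}

\subsection{The guarantee}

\begin{proposition}[Exchange]\label{prop:exchange}
There is $C_*=C_*(q)$ with the following property. If $\eta\in(0,1]$, $\rho\ge1$ and $|Z|\ge C_*K_\eta(\rho+\Lambda_\eta)$, then there are $P,Q\subseteq Z$ with
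\[
|Q|\ge|Z|/32,\qquad\rho|P|\le|Q|,\qquad|\rho L_P-L_Q|\le C\eta L_Z .
\]
\end{proposition}

\begin{proof}
Take $G$ from Lemma~\ref{lem:round} and a power of two $p\in(\frac1{4\rho},\frac1{2\rho}]$. Then $t=p|G|\ge|Z|/(8\rho)$, so Lemma~\ref{lem:spread} applies in $G$. Let $u$ be the vector of inclusion probabilities of the resulting random set, and let $P$ be an outcome of least size. Averaging over outcomes gives $|L_P-L_u|\le C\eta pL_Z$ and $|P|\le\sum_iu_i$. The vector $y=\rho u$ lies in $[0,1]^G$, and $\sum_iy_i\ge\rho t/4\ge|Z|/32$. Round $y$ to $\one_Q$ by Lemma~\ref{lem:round}.
\end{proof}

\begin{lemma}[Two weights]\label{lem:two}
Alg.~\ref{alg:tp} returns a $C\eps$-coreset with at most $C\rho K_\eps$ points of weight $1$ and at most $n/\rho$ points of weight $\rho$.
\end{lemma}

\begin{proof}
For $\eta\le\eps$ we have $\Lambda_\eta\le(\eps/\eta)^2\Lambda_\eps$. So in each round
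\[
C_*K_\eta(\rho+\Lambda_\eta)\le(\eps/\eta)^{q+2}N_*=|Z|,
\]
and Prop.~\ref{prop:exchange} applies. Let $P_s,Q_s,\eta_s$ be the values in round $s$. Each round multiplies $|Z|$ by at most $31/32$, so $\sum_s\eta_s\le C\eps$. Hence
\[
w=\one+\sum_s(\rho\one_{P_s}-\one_{Q_s})
\]
satisfies $|L_w-L|\le C\eps L$.

The sets $P_s\cup Q_s$ are pairwise disjoint. Thus $w$ equals $1$ on the final $Z$, equals $\rho$ or $\rho+1$ on $H$, and vanishes elsewhere. Lowering $\rho+1$ to $\rho$ changes $L_w$ by at most $L_w/\rho\le\eps L_w$. Finally, $|Z|<N_*$ and $|H|\le\sum_s|Q_s|/\rho\le n/\rho$.
\end{proof}

\begin{theorem}[Coresets with $r$ weights]\label{thm:upper}
Let the loss have rate $(D,q)$. For $r,n\ge1$, $\eps\in(0,1)$ and $K=D\eps^{-q}$,
\[
k_r(n,\eps)\le C_{q,r}\Bigl(K^{1-1/r}n^{1/r}+\frac K\eps\log\frac e\eps\Bigr).
\]
The weights can be taken in $\{1,\rho,\dots,\rho^{r-1}\}$, where the integer $\rho$ depends only on $n,r,\eps,D,q$.
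\end{theorem}

\begin{proof}
Choose $\eps_1=\eps/(Cr)$ so that the error in Lemma~\ref{lem:two} is at most $\eps/(2r)$, and let $\rho=\lceil(n/K)^{1/r}+\Lambda_{\eps_1}\rceil$. For $j=0,\dots,r-2$, run Alg.~\ref{alg:tp} with tolerance $\eps_1$ on the points of current weight $\rho^j$, and multiply their weights by its output. Each run changes the total loss by a factor within $1\pm\eps/(2r)$, so the result is an $\eps$-coreset. Each of the first $r-1$ weights is carried by at most $C\rho K_{\eps_1}$ points. The last is carried by at most $n/\rho^{r-1}\le K^{1-1/r}n^{1/r}$ points.
\end{proof}

\subsection{Optimality for every scalable loss}

If $k(\eps)\le r$, every point of an optimal coreset can have its own weight, and the size does not grow with $n$. The next theorem therefore assumes $k(\eps)>r$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let the loss be scalable with rate $(D,q)$, and let $\gamma\in(0,1]$. There is $c=c(q,r,\gamma)>0$ with the following property. If $\eps\in(0,1)$, $K=D\eps^{-q}$ and $k(\eps)\ge\max\{\gamma K,r+1\}$, then
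\[
k_r(n,c\eps)\ge c\,K^{1-1/r}n^{1/r}\qquad\text{for all }n\ge4^qK .
\]
\end{theorem}

\begin{proof}
Put
\[
a=\frac1{16(r+1)},\qquad J=\Bigl\lfloor\frac1a\log\frac{4^q}\gamma\Bigr\rfloor+1,\qquad\delta=\frac\eps{8J},\qquad\theta=\frac{(a\gamma)^{1/q}}{8J},\qquad R=\Bigl\lfloor\Bigl(\frac n{4^qK}\Bigr)^{1/r}\Bigr\rfloor .
\]
It suffices to prove $k_r(n,\delta)>2a\theta^2\gamma KR$. Suppose this fails.

We claim that every weighted data set $w$ with support size $N\in[k(\eps),4^qK]$ then has a $2\delta$-coreset of size at most $(1-a)N$. The claim gives a contradiction. Indeed, start from an $\eps/4$-coreset of size at most $4^qK$ of any weighted data set, and apply the claim until fewer than $k(\eps)$ points remain. This takes at most $J$ steps, so the result is an $\eps$-coreset, contrary to the definition of $k(\eps)$.

To prove the claim, split the support into groups $G_0,\dots,G_r$, each of size at least $\lfloor N/(r+1)\rfloor\ge8aN$. Replace each $i\in G_j$ by $R^j$ unweighted copies with loss $w_i\ell_i/R^j$. The new data set has total loss $L_w$ and at most $n$ points. Take a $\delta$-coreset of it with $r$ weights and size at most $2a\theta^2NR$. For $i\in G_j$, let $m_i$ be the number of retained copies of $i$, and let $b_iR^j$ be their total weight. Then $(b_iw_i)_i$ is a $\delta$-coreset of $w$.

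The $r+1$ intervals $(2R^{j-1}/\theta,\,2R^j/\theta]$, $0\le j\le r$, are disjoint. Fix $j$ whose interval contains none of the $r$ weights. At least half of the points of $G_j$ have $m_i\le\theta^2R/2$. For such a point, either some copy has weight above $2R^j/\theta$, in which case $b_i>2/\theta$, or else $b_i\le2m_i/(\theta R)\le\theta$. One of these alternatives holds on a set $U$ of size at least $2aN$.

In the first case put $w'=w$, and note that $\frac2\theta\sum_{i\in U}w_i\ell_i\le(1+\delta)L_w$. In the second case put $w'=(b_iw_i)_i$. In both cases $w'$ is a $\delta$-coreset of $w$ and
\[
\sum_{i\in U}w'_i\ell_i\le\theta L_w .
\]
Replace the restriction of $w'$ to $U$ by a $(\delta/\theta)$-coreset of that restriction, of size at most $D(\theta/\delta)^q=a\gamma K\le aN$. This adds error at most $\delta L_w$ and leaves at most $N-2aN+aN$ points, which proves the claim.
\end{proof}

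\begin{remark}[The resulting law]\label{rem:law}
Fix $r$, and consider a scalable loss whose rate is tight up to a constant factor at accuracy $\eps/c<1$, with $k(\eps/c)>r$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
k_r(n,\eps)=\Theta\bigl(K^{1-1/r}n^{1/r}\bigr)\qquad\text{for }n\ge K\Lambda_\eps^r .
\]
In particular, choosing the $r$ weights from the data gains only a constant factor in the worst case.
\end{remark}

\section{Sharper Bounds for Specific Models}

\subsection{Kernel ridge regression and the heterogeneity index}

\begin{definition}[KRR setting]\label{def:krr}
Let $\ell_i(w)=(y_i-\langle w,\phi(x_i)\rangle)^2+\frac\lambda n\norm{w}^2$ with $\lambda\ge0$. Let $\mathcal H_0$ be the span of the $\phi(x_i)$. On $\mathcal H_0\oplus\R$ put
\[
v_i=(\phi(x_i),-y_i),\qquad A=\sum_iv_iv_i^\top+\lambda(I\oplus0),\qquad\bar s_i=v_i^\top A^+v_i+\frac1n,\qquad\bar S=\sum_i\bar s_i .
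\]
As in \cite{AA}, $\SHI$ is the standard deviation of the $\bar s_i$ divided by their mean, so $1+\SHI^2=n\sum_i\bar s_i^2/\bar S^2$.
\end{definition}

Let $\omega=(w_0,1)$, where $w_0$ is the projection of $w$ on $\mathcal H_0$. Then
\begin{equation}\label{eq:krr}
\ell_i(w)=\langle v_i,\omega\rangle^2+\tfrac\lambda n\norm{w}^2,\qquad\omega^\top A\omega\le L(w),\qquad\lambda\norm{w}^2\le L(w).
\end{equation}
Hence $\ell_i\le\bar s_iL$, so the $\bar s_i$ bound the sensitivities. For features in $\R^d$ we have $1\le\bar S\le d+2$.

We use the following theorem of Kyng, Luh and Song \cite{KLS}. If $\xi_i$ are independent, finitely supported real random variables and $u_i$ are vectors, then some outcome satisfies
\begin{equation}\label{eq:kls}
\Bigl\lVert\sum_i(\xi_i-\E\xi_i)u_iu_i^\top\Bigr\rVert_{\rm op}\le4\,\Bigl\lVert\sum_i\operatorname{Var}(\xi_i)\,|u_i|^2u_iu_i^\top\Bigr\rVert_{\rm op}^{1/2}.
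\end{equation}

\begin{theorem}[Instance-dependent size]\label{thm:krr}
Under Def.~\ref{def:krr}, let $\eps\in(0,1)$, $C_0=1536$, $K_1=C_0\bar S/\eps^2$ and $K_2=K_1\sqrt{1+\SHI^2}$. For every $r\ge1$ there is an $\eps$-coreset with $r$ weights and size at most
\[
4\min\Bigl\{K_1(n/K_1)^{1/r},\ \ K_2(\eps K_2)^{1/(2^r-1)}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Put $t_i=C_0\bar s_i/\eps^2$, so that $\sum_it_i=K_1$ and $\sum_it_i^2=K_2^2/n$. Suppose we are given a set $U$ with $\sum_{i\in U}\bar s_i\le\eps/2$, numbers $p_i\in[\min(1,t_i),1]$ for $i\notin U$, and $m\ge\max\{\sum_ip_i,C_0/\eps^2\}$. We claim that some $\eps$-coreset of size at most $2m$ has all its weights among the $1/p_i$.

For $i\notin U$, let $\xi_i$ equal $1/p_i$ with probability $p_i$ and $0$ otherwise, and put
\[
u_i=\bigl((A^+)^{1/2}v_i,\ n^{-1/2},\ (p_i/m)^{1/2}\bigr).
\]
Each of the three diagonal blocks of $\sum_iu_iu_i^\top$ has norm at most $1$, so this matrix has norm at most $3$. Also $\operatorname{Var}(\xi_i)|u_i|^2=(1/p_i-1)(\bar s_i+p_i/m)\le2\eps^2/C_0$. The right side of \eqref{eq:kls} is therefore at most $\eps/4$. For the resulting outcome, the first two diagonal blocks and \eqref{eq:krr} give $|\sum_{i\notin U}(\xi_i-1)\ell_i|\le\eps L/2$. The third block bounds the size $\sum_ip_i\xi_i$ by $2m$. Deleting $U$ costs $L_U\le\eps L/2$, which is the trimming estimate of \cite{AA}. This proves the claim.

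For the first bound we may assume $n\ge K_1$, since otherwise the full data set qualifies. Take $U=\emptyset$ and $\rho=(n/K_1)^{1/r}$. Obtain $p_i$ by rounding $\min(1,t_i)$ up to one of $\rho^{1-r},\dots,\rho^{-1},1$. Then $p_i\le\rho t_i+\rho^{1-r}$, so $m=2\rho K_1$ is admissible.

For the second bound put $\rho=(\eps K_2)^{1/(2^r-1)}\ge1$, $b=K_2/(n\rho)$ and $a_j=b\rho^{2^j}$ for $1\le j\le r$. Then $a_1=\rho K_2/n$, $a_{j+1}=a_j^2/b$ and $a_r=\eps K_2^2/n$. Trim the upper tail $U=\{i:t_i>a_r\}$. This is allowed because
\[
\sum_{i\in U}\bar s_i\le\frac{\eps^2}{C_0}\cdot\frac{\sum_it_i^2}{a_r}=\frac\eps{C_0}.
\]
For $i\notin U$, obtain $p_i$ by rounding $t_i$ up to one of $a_1,\dots,a_r$ and capping the result at $1$. Then $p_i\le a_1+t_i^2/b$, so $m=2\rho K_2$ is admissible.
\end{proof}

\begin{remark}
With one weight, the second bound is $O((1+\SHI^2)\bar S^2/\eps^3)$. With $O(\log\log K_2)$ weights it is $O(K_2)$. In \cite{AA} the lower tail is trimmed and a large index is regarded as favourable. Here the upper tail is trimmed and a small index helps.
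\end{remark}

\begin{remark}[Least squares]
For least squares in $\R^d$ one has $k(\eta)=\Theta(d/\eta^2)$ when $d^{-1/2}\le\eta\le1/2$, with the lower bound coming from the complete graph \cite{BSS}. The first bound of Thm.~\ref{thm:krr} and Thm.~\ref{thm:lower} therefore give
\[
k_r(n,\eps)=\Theta_r\bigl((d/\eps^2)^{1-1/r}n^{1/r}\bigr)
\]
for all $n\ge d/\eps^2$ and $d^{-1/2}\le\eps\le c_r$, where $c_r>0$ depends only on $r$.
\end{remark}

\begin{lemma}[Diagonal instances]\label{lem:diag}
Let $d_0,\dots,d_r$ and $n_0\le\dots\le n_r$ be positive integers. Take $\lambda=0$ and all $y_i=0$. Let group $j$ of the data consist of $d_j$ coordinate vectors, each repeated $n_j$ times, with different groups using different coordinates. Every $\frac12$-coreset with $r$ weights has size at least $\min_{1\le j\le r}d_jn_j/(3n_{j-1})$.
\end{lemma}

\begin{proof}
Evaluating the loss at a coordinate vector of group $j$ shows that its copies have total weight in $[n_j/2,3n_j/2]$. So the largest weight $\alpha_j$ in group $j$ is positive and at most $3n_j/2$. There are $r+1$ groups, so $\alpha_i=\alpha_j$ for some $i<j$. Then $\alpha_j\le3n_{j-1}/2$, and each coordinate of group $j$ needs at least $n_j/(3n_{j-1})$ copies.
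\end{proof}

\begin{proposition}[The exponent is sharp]\label{prop:tight}
For every $r\ge1$ and infinitely many $d$, there is an instance with $\bar S\le3d$ and $1+\SHI^2\le8(r+1)$ on which every $\frac12$-coreset with $r$ weights has size at least $\frac13d^{\,1+1/(2^r-1)}$.
\end{proposition}

\begin{proof}
For an integer $a\ge2$, use Lemma~\ref{lem:diag} with $d_j=n_j=a^{2^r-2^{r-j}}$, and put $d=d_r$. Then $d_jn_j/n_{j-1}=a^{2^r}=d^{\,1+1/(2^r-1)}$ for every $j\ge1$. In group $j$ we have $\bar s_i=1/d_j+1/n\le2/d_j$. Hence $d\le\bar S\le3d$, $n\le2d^2$ and $\sum_i\bar s_i^2\le4(r+1)$, which gives the bound on $\SHI$.
\end{proof}

\subsection{Losses spanning a finite-dimensional space}

If the $\ell_i$ span a space of dimension $m$, Carath\'eodory's theorem gives an exact coreset of size at most $m$ with free weights. For least squares in $\R^d$ we have $m=O(d^2)$. The analogue for few weights rests on the rank bound for the Sperner capacity of a directed cycle \cite{CFGLS,Blo}.

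\begin{theorem}[High accuracy]\label{thm:cara}
Suppose $\ell_1,\dots,\ell_n$ span a space of dimension $m\ge1$. Let $\eps\in(0,1)$ and $B=m\log(en/\eps)$. For every $r\ge1$ there is an $\eps$-coreset with $r$ weights and size $O(rB^{1-1/r}n^{1/r})$, with an absolute implied constant.
\end{theorem}

\begin{proof}
We may assume $n>B$. Put $\rho=\lceil(n/B)^{1/r}\rceil\in[2,n]$ and $\delta=\eps/n^2$. Give the span the norm $g\mapsto\min\{a\ge0:|g|\le aL\}$. Its ball of radius $n$ can be split into at most $(1+4n/\delta)^m$ cells of diameter at most $\delta$.

For $W\subseteq[n]$, colour each $x\in\{0,\dots,\rho-1\}^W$ by the cell of $L_x$ and the value of $\sum_ix_i$. There are at most $e^{C_1B}$ colours, with $C_1$ absolute. If $|W|>C_1\rho B$, some colour class has more than $\rho^{|W|}e^{-|W|/\rho}\ge(\rho-1)^{|W|}$ members.

Let $\Pi$ be the permutation matrix of $a\mapsto a-1$ modulo $\rho$. The matrix $(I-\Pi)^{\otimes|W|}$ has unit diagonal and rank $(\rho-1)^{|W|}$. So it has a nonzero off-diagonal entry $(x,x')$ inside that colour class. The vector $u=x'-x$ then satisfies
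\[
0\ne u\in\{0,-1,\rho-1\}^W,\qquad\sum_iu_i=0,\qquad|L_u|\le\delta L .
\]

Start with all weights equal to $1$. While, for some $j\le r-2$, the set $W$ of points of weight $\rho^j$ has more than $C_1\rho B$ elements, find such a vector $u$ and multiply the weight of each $i\in W$ by $1+u_i$. The total weight remains $n$, so $\rho^j\le n$ and the step changes the loss by at most $n\delta L$. Each step deletes a point, so the total error is at most $n^2\delta L=\eps L$. At the end at most $(r-1)C_1\rho B+n/\rho^{r-1}$ points remain.
\end{proof}

For $r<m\le n$, Lemma~\ref{lem:diag} with $d_j=\lfloor m/(r+1)\rfloor$ and $n_j=\lfloor(n/m)^{1/r}\rfloor^j$ gives the lower bound $\Omega(m^{1-1/r}n^{1/r}/r)$ for all $\eps\le1/2$. For fixed $r$, Thm.~\ref{thm:cara} is therefore optimal up to its logarithm.

\section{Related Work and Discussion}

Earlier work concentrates on the two ends of the trade-off. With free weights, sensitivity sampling applies to many losses \cite{FL}, and linear-size coresets are known for least squares \cite{BSS} and for $\ell_1$ regression \cite{RR}. With one weight, discrepancy gives small coresets with additive error \cite{KarL}. Small coresets with relative error need a bound on the largest sensitivity or a similar condition. The most recent result of this kind that we know is due to Dai and Kosov \cite{DK}. They obtain linear-size equal-weight discretizations of $L_p$ for $0<p\le2$ under a Nikolskii inequality, and note that the size must grow with its constant. We know of no earlier study of the optimal size for a prescribed number $r\ge2$ of weights.

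Rounding sampling probabilities to a few levels is a standard device, and the first bound of Thm.~\ref{thm:krr} simply combines it with \cite{KLS}. With independent sampling, the device inherits the overhead of sampling. For $\ell_1$ regression at constant accuracy, Lewis weights \cite{CP} give two-weight coresets of size $O(\sqrt{nd\log d})$, whereas Thm.~\ref{thm:upper} and \cite{RR} give $O(\sqrt{nd})$. Any future improvement of a weighted rate transfers in the same way.

The halving step in Lemma~\ref{lem:thin} is a form of the pigeonhole partial colouring method \cite{Spe}. A natural route to Prop.~\ref{prop:exchange} would be a sunflower with $\rho$ petals of nearly equal loss. However, the bound of \cite{BCW} loses a logarithm of the set size, and the Erd\H{o}s--Szemer\'edi bounds of \cite{BHL,CD} are superlinear in $\rho$. We keep only the spread family, and let Lemma~\ref{lem:round} take the place of disjoint petals.

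\section{Conclusion and Open Problems}

Restricting a coreset to $r$ distinct weights multiplies its optimal size by $\Theta((n/K)^{1/r})$, for every loss and parameter range covered by Remark~\ref{rem:law}. Three questions remain open.
\begin{enumerate}[label=(\roman*), topsep=2pt, itemsep=0pt]
\item Can the additive term in Thm.~\ref{thm:upper} be removed? It matters only for $n<K\Lambda_\eps^r$, and Thm.~\ref{thm:krr} shows that it is unnecessary for ridge regression.
\item What is the exact order of $k_r(n,\eps)$ when $r$ grows with $n$? Our matching bounds have constants that depend on $r$.
\item Can the sets of Prop.~\ref{prop:exchange} be found efficiently, given an algorithm for weighted coresets?
\end{enumerate}

\end{document}
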